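# How Long Must the Replay Horizon Be? A $d/\log\kappa$ Threshold for Zeroth-Order Acceleration on Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaMeZO avoids storing momentum by regenerating its last $h$ random directions from their seeds. We determine the order of the horizon $h$ at which such replay starts to accelerate. The setting is a noiseless convex quadratic with condition number $\kappa$, in a dimension $d$ that is at least polylogarithmic in $\kappa$. We consider all methods that move in the span of their last $h$ Gaussian directions, with coefficients computed arbitrarily from loss values and with tuning to the instance allowed.

For $h\le cd/\log^3\kappa$, no such method improves the worst-case $\Theta(d\kappa)$ step count of MeZO by more than a constant factor. For $h=o(d/\log\kappa)$, $d\kappa^{1-o(1)}$ steps are still necessary. For $h=\omega(d/\log\kappa)$, a tuned schedule needs only $d\kappa^{1/2+o(1)}$ steps and no momentum buffer. The lower bounds cover truncated first moments and scalar second moments, but not coordinate-wise second moments.

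## 1 Introduction

**Table 1.** Steps needed to halve the loss of a quadratic. The lower bounds assume that $\kappa$ is large and $d\ge C\log^5\kappa$. Here $\gamma\in(0,1/2]$ is fixed.

| Method | Optimizer state | Steps |
|---|---|---|
| MeZO (Malladi et al., 2023) | one seed | $O(d\kappa)$ |
| Accelerated random search (Nesterov & Spokoiny, 2017) | a vector in $\mathbb R^d$ | $O(d\sqrt\kappa)$ |
| **Any replay method** | $h\le cd/\log^3\kappa$ | $\Omega(d\kappa)$ |
| **Any replay method** | $h\le c\gamma^2d/\log\kappa$ | $\Omega(d\kappa^{1-\gamma})$ |
| **Algorithm 1, tuned** | $h=O_\gamma(d/\log\kappa)$ | $O_\gamma(d\kappa^{1/2+\gamma})$ |

Zeroth-order fine-tuning saves memory because a gradient estimate is described by one seed and one scalar. A momentum buffer gives up this saving, since it is as large as the model. Cai, Chen and Zhu (2026) therefore keep only the last $h$ seeds and scalars, and rebuild truncated moments from them. This gives their first-moment method $h$-MeZO and its Adam-style extension AdaMeZO. With $h=10$ they report up to 70% fewer forward passes than MeZO.

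Their convergence bound shows no benefit from the horizon, and they leave the effect of truncation unquantified. It is therefore unclear whether better weights on the stored directions could improve the dependence on conditioning, and how many directions this would take.

We answer both questions for quadratics and for updates in the span of the stored directions. The contributions are as follows.

1. We prove that short horizons do not accelerate (Theorem 4.3). The method may know the Hessian and the minimizer, use signed and adaptive weights, and evaluate the loss anywhere along its stored directions. The bound concerns the probability of success, so it does not rest on rare divergent runs.
2. We construct a schedule that comes arbitrarily close to the accelerated exponent $1/2$ with horizon $O(d/\log\kappa)$ (Theorem 4.4). It draws a fresh direction at every step and adds it to the weights once. Its tuning is a choice from a short list that does not depend on the instance.
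3. Together, these results place the threshold at $h\asymp d/\log\kappa$ (Corollary 4.5). The required horizon is nearly proportional to the dimension, yet it is a vanishing fraction of the dimension as $\kappa$ grows.

## 2 Related Works

### 2.1 Zeroth-order Optimizers with Small State

MeZO introduced in-place updates by seed replay for language models. Dbouk et al. (2026) observe that the second moment of zeroth-order Adam is nearly the same in all coordinates in high dimension, and replace it by a scalar. Song et al. (2026) analyze the mean-square stability of zeroth-order momentum with constant parameters. Our lower bound applies to every rule for choosing scalar weights from loss values.

### 2.2 Lower Bounds

Jägersküpper (2008) proves bounds linear in $d$ for direct search with isotropic sampling. Kidambi et al. (2018) show that standard momentum schemes can fail to accelerate stochastic least squares. For unrestricted function-value methods on smooth strongly convex losses, Dorn et al. (2026) prove a bound of order $d\min\{d,\sqrt\kappa\}$ at high accuracy. That bound applies to methods with unlimited memory, so it cannot separate truncated from full momentum.

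### 2.3 Acceleration by Step Sizes

With exact gradients, Chebyshev step sizes accelerate quadratics without momentum (Young, 1953). Lebedev and Finogenov (1971) found a stable ordering of these steps, which Agarwal et al. (2021) analyze under additive noise. We use this ordering directly.

We also borrow the recursive interleaving of large and small steps from Kelner et al. (2022). Their stochastic result treats a fixed number of eigenvalue clusters with batches larger than $d$. Here the spectrum is arbitrary and the batch is $o(d)$, so the noise in each gradient estimate is larger than the gradient itself.

## 3 Methods

### 3.1 Preliminaries

**Definition 3.1 (Instance).** An instance is a starting point $w_0\in\mathbb R^d$ and a loss
$$\mathcal L(w)=\tfrac12(w-w^*)^\top H(w-w^*),\qquad \kappa^{-1}I\preceq H\preceq I .$$

Loss values are exact, and $z_0,z_1,\dots$ are independent $\mathcal N(0,I_d)$ directions. For every perturbation scale $\mu>0$, the MeZO projection is
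$$p_t=\frac{\mathcal L(w_t+\mu z_t)-\mathcal L(w_t-\mu z_t)}{2\mu}=z_t^\top\nabla\mathcal L(w_t).$$

### 3.2 Truncated Moments Are Replay Methods

**Definition 3.2 (Replay method with horizon $h$).** At step $t$, the stored directions are the $z_s$ with $\max(0,t-h+1)\le s\le t$. The method may evaluate $\mathcal L(w_t+\sum_s v_sz_s)$ for any finite number of coefficient vectors $v$. It then sets
$$w_{t+1}=w_t-\sum_s a_{t,s}z_s .$$
Both sums run over the stored directions. All choices are measurable functions of the loss values seen so far and of independent randomness. These functions may depend on the instance.

The choice $a_{t,s}=\eta\beta_1^{t-s}p_s$ is $h$-MeZO. The definition also includes learning-rate schedules, clipping of projections, line searches, and exact minimization over the stored span. It includes AdaMeZO when $z_s\odot z_s$ in the second moment is replaced by its mean. Division by a coordinate-wise second moment leaves the span and is not included.

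### 3.3 Acceleration Can Be Scheduled Without a Momentum Buffer

A *batch step* of size $\eta$ keeps $w$ fixed for $h$ steps and then applies
$$w\leftarrow w-\frac\eta h\sum_s p_sz_s .$$
A *schedule* is a finite sequence of batch steps. It is a replay method with horizon $h$ and two forward passes per step.

Let $R\ge256$ be a power of $4$, and put $q=\log_2R$ and $Q=2q\sqrt R$. Let $\sigma_1,\dots,\sigma_Q$ consist of $q$ reversed copies of the Chebyshev cycle in Lemma 4.2, followed by $q$ forward copies.

> **Algorithm 1 (Scheduled replay).**
>
> **Input:** $R$, a scale $\tau_0$, an accuracy $\epsilon$, and bits $b_0,\dots,b_{J-1}$. Here $\tau_j=\tau_0R^j$, and $J$ is the first index with $\tau_J\ge\kappa$.
>
> 1. Let $S_0$ be one batch step of size $2\tau_0$.
> 2. For $j=0,\dots,J-1$, define $S_{j+1}$ as follows.
>    - If $b_j=0$, then $S_{j+1}$ runs $S_j$ exactly $R$ times.
>    - If $b_j=1$, let the *ramp* $W_j$ run $S_{j-k}$ exactly $2^{k+1}q$ times, for $k=0,\dots,j$ in turn. For each $l=1,\dots,Q$, the schedule $S_{j+1}$ runs $W_j$, then a batch step of size $\tau_j\sigma_l$, then $W_j$ in reverse order.
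> 3. Run $S_J$ exactly $\lceil\log_2(\kappa^3/\epsilon)\rceil$ times.

**Remark 3.3.** Long steps at scale $\tau_j$ are safe when far fewer than $h$ eigenvalues lie near $1/\tau_j$. There are about $\log\kappa$ scales and only $d$ eigenvalues. If $h\gg d/\log\kappa$, almost every scale is safe, and we set $b_j=0$ only at the crowded ones. The hard instance makes every scale crowded.

## 4 Theory

We use two published results.

**Lemma 4.1 (Davidson & Szarek, 2001).** Let $G$ be an $n\times k$ standard Gaussian matrix and $t>0$. Then $\|G\|\le\sqrt n+\sqrt k+t$ with probability at least $1-e^{-t^2/2}$. If $n\ge k$, its smallest singular value is at least $\sqrt n-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$.

**Lemma 4.2 (Lebedev & Finogenov, 1971; see the prefix and suffix bounds in Agarwal et al., 2021).** Let $\sigma$ range over the reciprocals of the $\sqrt R$ Chebyshev nodes of $[1/R,1]$. These can be ordered so that, for $u\in[1/R,1]$, the product $\prod|1-\sigma u|$ is at most $1$ over every suffix and at most $R$ over every prefix.

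Our results are as follows.

**Theorem 4.3 (Short horizons).** There are absolute constants $c,C>0$ with the following property. Let
$$\kappa\ge C,\qquad 1/\log\kappa\le\gamma\le1/2,\qquad d\ge C\gamma^{-2}\log^2\kappa .$$
Then there is an instance on which, for all $\epsilon\in[e^{-\kappa},1/2]$, every replay method with
$$h\le \frac{c\gamma^2d}{\log\kappa}\qquad\text{and}\qquad T\le c\,d\,\kappa^{1-\gamma}\log(1/\epsilon)$$
satisfies $\Pr[\mathcal L(w_T)\le\epsilon\mathcal L(w_0)]\le1/4$.

**Theorem 4.4 (Long horizons).** For each $\gamma\in(0,1/2]$ there is a constant $K_\gamma$ with the following property. Let $\kappa\ge4$, $0<\epsilon\le1/2$ and $h\ge K_\gamma d/\log\kappa$. There is a list of at most $K_\gamma\kappa^\gamma$ schedules, depending only on $(\gamma,d,\kappa,\epsilon)$, each with horizon at most $h$ and
$$T\le K_\gamma\,d\,\kappa^{1/2+\gamma}\log(1/\epsilon)$$
steps. On every instance, at least one of them achieves $\mathbb E\mathcal L(w_T)\le\epsilon\mathcal L(w_0)$.

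The proofs are in Appendices A and B. If $w_0$ can be reloaded, one can run the whole list and select the smallest final loss. This needs no knowledge of the spectrum and costs another factor $O_\gamma(\kappa^\gamma)$.

Let $T^*$ be the least $T$ such that every instance admits a replay method with horizon $h$ for which $\mathcal L(w_T)\le\mathcal L(w_0)/2$ with probability at least $1/2$.

**Corollary 4.5.** Let $\kappa\to\infty$ with $d\ge C\log^5\kappa$.

1. If $h\le cd/\log^3\kappa$, then $T^*=\Theta(d\kappa)$.
2. If $h\log\kappa/d\to0$, then $T^*=d\kappa^{1-o(1)}$.
3. If $h\log\kappa/d\to\infty$, then $T^*\le d\kappa^{1/2+o(1)}$.

*Proof.* Given $w_t$, we have $\mathbb E[p_t^2\|z_t\|^2]=(d+2)\|\nabla\mathcal L(w_t)\|^2$. Also $\|\nabla\mathcal L\|^2\ge2\mathcal L/\kappa$. So MeZO with learning rate $1/(d+2)$ contracts the expected loss by $1-1/((d+2)\kappa)$ per step, and Markov's inequality gives $T^*=O(d\kappa)$.

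Theorem 4.3 gives part 1 with $\gamma=1/\log\kappa$, and part 2 with arbitrarily small fixed $\gamma$. Theorem 4.4 with $\epsilon=1/4$ and Markov's inequality give part 3. ∎

## 5 Conclusion, Limitations and Future Works

On quadratics, replay within the stored span starts to accelerate at a horizon of order $d/\log\kappa$. At any fixed horizon in sufficiently high dimension, its worst-case advantage over MeZO is a constant factor.

The lower bound does not cover coordinate-wise or block-wise normalization, non-Gaussian directions, or a return to expired seeds. In particular, it does not settle the complexity of AdaMeZO with its coordinate-wise second moment. The upper bound needs exact quadratic losses, and its constants are far too large for practice. The exact exponent at $h=\rho d/\log\kappa$, for fixed $\rho$, remains open.

## Appendix A. Detailed Analysis of Short Horizons

Notation is local to each appendix. Here $C$ denotes absolute constants, whose values may change from line to line.

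We track a weighted sum of the logarithms of the errors in the eigenspaces of $H$. Loss values reveal little about an eigenspace that contributes little to the gradient (Lemma A.2). An update large enough to make progress there adds a compensating amount of noise to a stiffer eigenspace (Lemma A.3).

### A.1 The Instance

Take $w^*=0$ and $J=\lfloor\log_2\kappa\rfloor$. The Hessian has eigenvalues $\lambda_j=2^{-j}$ for $0\le j\le J$, with multiplicities
$$n_j=n:=\lfloor d/(2J)\rfloor\quad(j\ge1),\qquad n_0=d-Jn\ge d/2 .$$
On vectors and matrices, a superscript $j$ denotes projection onto the $j$th eigenspace. Define weights
$$\omega_0=1,\qquad \omega_j=\gamma\lambda_j^{\gamma-1}\ \ (0<j<J),\qquad \omega_J=\lambda_J^{\gamma-1},$$
and let $\Omega=\sum_j\omega_j\ge\kappa^{1-\gamma}/2$. Summing geometric series gives
$$\sum_{j\le l}\omega_j\le4\lambda_l^{\gamma-1},\qquad\sum_{j\ge l}\omega_j\lambda_j\le4\lambda_l^{\gamma}.\tag{1}$$
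Choose $w_0$ with $\lambda_j\|w_0^j\|^2=\omega_j$.

Enlarging the horizon only enlarges the class of methods, so assume $h=\lfloor c\gamma^2d/\log\kappa\rfloor$. Put $\theta_j=\sqrt{h/n_j}$ and $\theta=\sqrt{h/n}\ge\theta_j$. Taking $c$ small makes $\theta/\gamma$ as small as we need. Taking the constant $C$ of the theorem large then makes $h/\log\kappa$ as large as we need.

Condition on the method's independent randomness, and let the method idle after step $T$. Group the directions into $d\times h$ matrices $Z_i=(z_{ih},\dots,z_{ih+h-1})$. Let $a_i\in\mathbb R^h$ collect their total coefficients $\sum_ta_{t,s}$. Define
$$y_0=w_0,\qquad y_{i+1}=y_i-Z_ia_i .$$
Then $w_T=y_M$ for $M=\lceil T/h\rceil$, and $M\le\kappa^3$ for large $\kappa$. For negative $i$, take independent dummy Gaussian matrices $Z_i$, with $a_i=0$ and $y_i=w_0$.

Let $\mathcal F_i=\sigma(Z_k:k<i)$. A direction expires after $h$ steps, so $a_i$ is $\mathcal F_{i+2}$-measurable. Hence $y_{i-1}$ is $\mathcal F_i$-measurable. Write
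$$Y_i^j=\|y_i^j\|^2,\qquad N_i^j=n_j\|a_i\|^2 .$$

### A.2 A Pathwise Inequality

Let $\mathcal E$ be the event that, for all $0\le i\le M$, all $j$, and all $\alpha\in\mathbb R$ and $v,v'\in\mathbb R^h$,
$$\|\alpha y_{i-1}^j+Z_{i-1}^jv+Z_i^jv'\|^2=(1\pm12\theta_j)\big(\alpha^2Y_{i-1}^j+n_j\|v\|^2+n_j\|v'\|^2\big).\tag{2}$$
Here $1\pm x$ denotes a factor in $[1-x,1+x]$.

The vector $y_{i-1}^j$ lies in the span of $y_{i-2}^j$ and the columns of $Z_{i-2}^j$. This space is $\mathcal F_{i-1}$-measurable and has dimension at most $2h$, while $(Z_{i-1}^j,Z_i^j)$ is independent of $\mathcal F_{i-1}$. By Lemma 4.1, except with probability $3e^{-h/2}$, this matrix has singular values within $3\sqrt h$ of $\sqrt{n_j}$, and its projection onto that space has norm at most $4\sqrt h$. These facts imply (2), so
$$\Pr(\mathcal E^c)\le3(M+1)(J+1)e^{-h/2}.$$

On $\mathcal E$, all $Y_i^j$ with $i\le M$ are positive, because
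$$Y_i^j=(1\pm12\theta)(Y_{i-1}^j+N_{i-1}^j).\tag{3}$$

Let $\mathcal A_i$ be the event that, at index $i$ and for all $j$, we have $Y_{i-1}^j>0$ and (2) holds with $v'=0$. It belongs to $\mathcal F_i$, contains $\mathcal E$, and implies (3). On $\mathcal A_i$ define
$$\Gamma_i=\|Hy_{i-1}\|,\qquad r_i^j=\frac{\lambda_j\sqrt{Y_{i-1}^j}}{\Gamma_i}\le1,\qquad e_i^j=\min\Big\{1,\frac{N_i^j}{Y_i^j}\Big\},\qquad\zeta_i^j=\frac{Z_i^\top y_{i-1}^j}{\sqrt{Y_{i-1}^j}},$$
$$\ell_i^j=\frac{2\sqrt{Y_{i-1}^j}}{Y_i^j}\,a_i^\top\zeta_i^j\cdot\mathbf 1\big[N_i^j\le Y_i^j,\ \|\zeta_i^j\|\le12\sqrt h\big].$$
Set these quantities to zero off $\mathcal A_i$, and put $e_{-1}^j=0$. By (3),
$$|\ell_i^j|\le C\theta_j\sqrt{e_i^j}.\tag{4}$$

**Lemma A.1.** On $\mathcal E$, for every $j$,
$$\log\frac{Y_0^j}{Y_M^j}\le\sum_{i<M}\Big(\ell_i^j-\frac{e_i^j}5\Big).$$

*Proof.* We omit the superscript $j$. If $N_i>Y_i$, then $\ell_i=0$, and (3) gives $\log(Y_{i+1}/Y_i)\ge1/4=e_i/4$.

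Suppose $N_i\le Y_i$. The cross terms in (2) satisfy
$$\|\zeta_i\|\le12\sqrt h,\qquad|(Z_{i-1}a_{i-1})^\top Z_ia_i|\le12\theta\sqrt{N_{i-1}N_i}.$$
Also $\|Z_ia_i\|^2\ge N_i/2$, and $N_{i-1}/Y_i\le2e_{i-1}$ by (3). Expand $\|y_i-Z_ia_i\|^2$, substituting $y_i=y_{i-1}-Z_{i-1}a_{i-1}$ in the cross term. This gives
$$Y_{i+1}/Y_i\ge1+x+e_i/2,\qquad x=-\ell_i-C\theta\sqrt{e_ie_{i-1}} .$$
By (4), $|x|\le C\theta\sqrt{e_i}\le1/2$. Hence $1+x+e_i/2\ge(1+x)(1+e_i/3)$, whose logarithm is at least $x-x^2+e_i/4$.

In both cases,
$$\log(Y_{i+1}/Y_i)\ge-\ell_i+e_i/4-C\theta(e_i+e_{i-1}).$$
Sum over $i$ and use that $\theta$ is small. ∎

### A.3 What the Loss Values Reveal

The coefficients $a_i$ depend on later observations. To handle this, we reveal everything that the method could learn before $Z_i$ expires. Put
$$Z=(Z_i,Z_{i+1}),\qquad S=H\operatorname{span}(y_{i-1},Z_{i-1}),\qquad\mathcal G_i=\sigma(\mathcal F_i,\ P_SZ,\ Z^\top HZ),$$
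where $P_S$ is the orthogonal projection onto $S$. Thus $\mathcal F_i\subseteq\mathcal G_i\subseteq\mathcal F_{i+2}$.

Every point queried in blocks $i$ and $i+1$ has the form $y_{i-1}+Z_{i-1}v+Zv'$, with $(v,v')$ determined by earlier observations. Its loss is a $\mathcal G_i$-measurable function of $(v,v')$. By induction over the queries, all observations in these blocks are $\mathcal G_i$-measurable. Therefore so are $a_{i-1}$, $a_i$, $y_i$ and $e_i^j$.

**Lemma A.2.** Let $\bar\ell_i^j=\mathbb E[\ell_i^j\mid\mathcal G_i]$. For an absolute constant $C_0$,
$$\bar\ell_i^j\le C_0\,\theta_j\sqrt{e_i^j}\,(r_i^j+\lambda_j\theta_0)+\rho_i^j,$$
where $\rho_i^j\ge0$ and $\mathbb E\rho_i^j\le Ch^{3/2}e^{-h/4}$.

*Proof.* Condition on $\mathcal F_i$ and assume $\mathcal A_i$. Let $\hat y=y_{i-1}^j/\|y_{i-1}^j\|$ and $u=\hat y-P_S\hat y$.

*Step 1: the observed component.* Take $s=H(\alpha y_{i-1}+Z_{i-1}v)\in S$. By (2),
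$$\|s\|^2\ge\tfrac12\big(\alpha^2\Gamma_i^2+n_0\|v\|^2\big),\qquad|\hat y^\top s|\le\lambda_j\Big(|\alpha|\sqrt{Y_{i-1}^j}+12\sqrt h\|v\|\Big).$$
Consequently,
$$\|P_S\hat y\|\le C(r_i^j+\lambda_j\theta_0),\qquad\|Hu\|\le\lambda_j+\|P_S\hat y\|.\tag{5}$$

*Step 2: the remaining component.* We integrate by parts against the Wishart density, as in the Stein–Haff identity (Haff, 1979).

Let $E_0$ be the space of vectors in the top eigenspace that are orthogonal to $y_{i-1}$ and to the columns of $Z_{i-1}$. Its dimension is $n'\ge n_0-h-1$, and it is orthogonal to $S$, $u$ and $Hu$. Let $\bar Z$ be the projection of $Z$ onto $E_0^\perp$. Then
$$Z^\top HZ=V+\bar Z^\top H\bar Z,$$
where $V$ is a $2h\times2h$ Wishart matrix with $n'$ degrees of freedom, independent of $\bar Z$. Its density is
$$\pi(V)\propto(\det V)^{\nu/2}e^{-\operatorname{tr}V/2},\qquad\nu=n'-2h-1\ge4 .$$
Extended by zero outside the positive definite cone, $\pi$ is bounded and $C^1$ with bounded gradient. Each diagonal entry of $V^{-1}$ has law $1/\chi^2_{\nu+2}$. Bounding the norm by the trace gives $\mathbb E\|\nu V^{-1}\|^2\le Ch^2$.

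Move the $k$th column of $\bar Z$ in direction $u$. This leaves $P_SZ$ unchanged. It changes $\bar Z^\top H\bar Z$ at rate $\mathbf e_kg^\top+g\mathbf e_k^\top$, where $g=Z^\top Hu$ and $\mathbf e_k$ is the $k$th basis vector. So for a fixed symmetric matrix $B$, the derivative of $\pi(B-\bar Z^\top H\bar Z)$ is
$$\pi(V)\,[(I-\nu V^{-1})g]_k,\qquad V=B-\bar Z^\top H\bar Z .$$
Multiply by a bounded measurable $\phi(P_SZ,B)$, apply Gaussian integration by parts in direction $u$, and integrate over $B$. The moment bound justifies Fubini's theorem. We obtain
$$\mathbb E[Z^\top u\mid\mathcal G_i]=\mathbb E[(I-\nu V^{-1})Z^\top Hu\mid\mathcal G_i].$$
Therefore $\mathbb E[Z^\top\hat y\mid\mathcal G_i]=\mathbb E[\xi\mid\mathcal G_i]$, where
$$\xi=Z^\top P_S\hat y+(I-\nu V^{-1})Z^\top Hu .$$

*Step 3: the size of $\xi$.* By Lemma 4.1, outside an event $\mathcal B$ of probability at most $4e^{-h/2}$,
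$$\|I-\nu V^{-1}\|\le C\theta_0,\qquad\|Z^\top P_S\hat y\|\le3\sqrt h\|P_S\hat y\|,\qquad\|Z^\top Hu\|\le3\sqrt h\|Hu\| .$$
With (5), this gives $\|\xi\|\le C\sqrt h\,(r_i^j+\lambda_j\theta_0)$ outside $\mathcal B$. Since $V$ is independent of $Z^\top Hu$, we also have $\mathbb E\|\xi\|^2\le Ch^3$.

Finally, $\zeta_i^j$ is the first half of $Z^\top\hat y$, and
$$\ell_i^j=b^\top\zeta_i^j\,\mathbf 1[\|\zeta_i^j\|\le12\sqrt h]$$
for a $\mathcal G_i$-measurable $b$ with $\|b\|\le C\sqrt{e_i^j/n_j}$. The claim follows with
$$\rho_i^j=C\,\mathbb E\Big[\|\xi\|\mathbf 1_{\mathcal B}+\|\zeta_i^j\|\mathbf 1[\|\zeta_i^j\|>12\sqrt h]\ \Big|\ \mathcal G_i\Big].$$
The vector $\zeta_i^j$ is standard Gaussian given $\mathcal F_i$, so Cauchy–Schwarz bounds $\mathbb E\rho_i^j$ as stated. ∎

### A.4 Charging Progress to Noise

Put $E_i=\sum_j\omega_je_i^j$.

**Lemma A.3.** If $\theta/\gamma$ is small enough, then on $\mathcal E$,
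$$C_0\sum_j\omega_j\theta_j\sqrt{e_i^j}\,(r_i^j+\lambda_j\theta_0)\le\frac{E_i+E_{i-1}}{20}+C\theta_0^2 .$$

*Proof.* We have $\lambda_j\theta_0\sqrt{e_i^j}\le e_i^j+\lambda_j^2\theta_0^2$. By (1), the terms containing $\lambda_j\theta_0$ therefore contribute at most $C_0\theta(E_i+4\theta_0^2)$.

It remains to bound $\Sigma=\sum_j\omega_j\theta_jr_i^j\sqrt{e_i^j}$. For every $l$,
$$e_i^l+e_{i-1}^l\ge\tfrac13\min\{1,N_i^l/Y_{i-1}^l\}.\tag{6}$$
Indeed, either $e_{i-1}^l=1$, or (3) gives $Y_i^l\le3Y_{i-1}^l$.

Let $\eta=\sqrt n\|a_i\|/\Gamma_i$. Since $Y_i^j\ge Y_{i-1}^j/2$,
$$\theta_jr_i^j\sqrt{e_i^j}\le\theta\min\{1,\sqrt2\,\lambda_j\eta\}.$$

*Case $\eta\ge1$.* Let $l$ be the largest index with $\lambda_l\eta\ge1$. If $l<J$, then $\eta<2/\lambda_l$. Splitting the sum at $l$ and using (1) gives
$$\Sigma\le C\theta\lambda_l^{\gamma-1}\le C(\theta/\gamma)\,\omega_l .$$
Moreover $N_i^l\ge\Gamma_i^2/\lambda_l^2\ge Y_{i-1}^l$. By (6), $\omega_l\le3(E_i+E_{i-1})$, which suffices.

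*Case $\eta<1$.* Let $\eta_0=\sqrt{n_0}\|a_i\|/\Gamma_i$. By (1), $\Sigma\le6\theta\eta=6\theta_0\eta_0$. By (6) with $l=0$,
$$E_i+E_{i-1}\ge\tfrac13\min\{1,\eta_0^2\}.$$
If $\eta_0\ge1$, then $\Sigma\le18\theta(E_i+E_{i-1})$. If $\eta_0<1$, then
$$C_0\Sigma\le\frac{\eta_0^2}{120}+C\theta_0^2\le\frac{E_i+E_{i-1}}{40}+C\theta_0^2 .\qquad∎$$

### A.5 Proof of Theorem 4.3

Put $U_i^j=\ell_i^j-\bar\ell_i^j-e_i^j/10$. By (4) and Hoeffding's lemma,
$$\mathbb E[\exp(tU_i^j)\mid\mathcal G_i]\le1\qquad\text{for }t=1/(C\theta^2).$$
The variable $U_i^j$ is $\mathcal F_{i+2}$-measurable, and $\mathcal F_i\subseteq\mathcal G_i$. So the sum $U$ of the $U_i^j$ over indices $i<M$ of one parity satisfies $\mathbb Ee^{tU}\le1$, and hence $\mathbb EU_+\le1/t$. Adding the two parities,
$$\Xi_j:=\Big(\sum_{i<M}U_i^j\Big)_+\qquad\text{satisfies}\qquad\mathbb E\,\Xi_j\le C\theta^2 .$$

By the choice of $w_0$,
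$$\frac{\mathcal L(w_T)}{\mathcal L(w_0)}=\frac1\Omega\sum_j\omega_j\frac{Y_M^j}{Y_0^j}.$$
Concavity of the logarithm and Lemmas A.1–A.3 give, on $\mathcal E$,
$$\Omega\log\frac{\mathcal L(w_0)}{\mathcal L(w_T)}\le\sum_{i,j}\omega_j\Big(\ell_i^j-\frac{e_i^j}5\Big)\le CM\theta_0^2+\sum_j\omega_j\Xi_j+\sum_{i,j}\omega_j\rho_i^j .$$
The right side is nonnegative, and $M\theta_0^2\le2(T+h)/d$. By Markov's inequality,
$$\Pr[\mathcal L(w_T)\le\epsilon\mathcal L(w_0)]\le\Pr(\mathcal E^c)+\frac C{\log(1/\epsilon)}\Big(\frac{T+h}{d\kappa^{1-\gamma}}+\theta^2+Mh^{3/2}e^{-h/4}\Big).$$
The first two terms in the parentheses contribute at most $Cc$. The remaining terms are arbitrarily small when $h/\log\kappa$ is large, since $M\le\kappa^3$. For suitable constants the total is at most $1/4$. ∎

## Appendix B. Detailed Convergence Analysis of Algorithm 1

Choose $R$ large, with $18q^2\le R^{\gamma/4}$. The letter $K$ denotes constants that depend only on $R$. We then choose $\delta\in(0,1)$ small in terms of $R$, and finally $K_0\ge1$ large in terms of $R$ and $\delta$. It suffices to treat
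$$h=\lceil K_0d/\log\kappa\rceil,\qquad\text{with}\qquad\tau_0=\big(\delta/(16\log\kappa)\big)^2 .$$

### B.1 Second Moments

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $H$. In its eigenbasis, let $X_i=\mathbb E(w-w^*)_i^2$. Define
$$\langle a,b\rangle=\frac2h\sum_i\lambda_i^2a_ib_i,\qquad(a\otimes b)X=\langle b,X\rangle\,a .$$
A function of $\lambda$ denotes a vector or a diagonal matrix, as the context requires. All inequalities between vectors or matrices are entrywise.

The $i$th coordinate of $zz^\top g$ has mean $g_i$ and variance $\|g\|^2+g_i^2\le2\|g\|^2$. So a batch step of size $\eta$ maps $X$ to a vector bounded by $M_\eta X$, where
$$M_\eta=(1-\eta\lambda)^2+\eta^2\,1\otimes1 .$$
We identify a schedule $S$ with the product of these nonnegative matrices, and write $|S|$ for its number of batch steps. Each $M_\eta$ is self-adjoint for $\langle\cdot,\cdot\rangle$, so the reversed schedule is the adjoint $S^*$. Taking adjoints preserves entrywise inequalities.

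Let $\chi(u)=\min\{u,1/u\}^{1/2}$, and define
$$D_j=(1+\tau_j\lambda)^{-3},\qquad\varphi_j=(1+\tau_j\lambda/R)^{-5/4},\qquad m_j=\frac2h\sum_i\chi(\tau_j\lambda_i).$$
The number $m_j$ measures how crowded scale $j$ is. These definitions give
$$D_j\le\varphi_{j+1}\le\varphi_j\le R^{5/4}\varphi_{j+1},\qquad m_{j+1}\le\sqrt R\,m_j,\qquad\sum_jm_j\le\frac{8d}h.\tag{7}$$
With $u=\tau_j\lambda$, we have $1-D_j\ge u/(1+u)$ and $u(1+u)^{-3/2}\le\chi(u)$. Hence
$$\tau_j^2\langle\varphi_j,\varphi_j\rangle\le\tau_j^2\Big\langle\varphi_j,\frac{\varphi_j}{1-D_j}\Big\rangle\le R^{5/2}m_j.\tag{8}$$

Set $b_j=1$ exactly when $R^{3/2}m_j\le\delta$. We prove by induction that there are numbers $A_j>0$ with
$$S_j\le D_j+A_j\tau_j^2\,\varphi_j\otimes\varphi_j,\qquad A_j\le R,\qquad A_jm_j\le\delta.\tag{9}$$

For $j=0$, take $A_0=8$. This works because $(1-2u)^2\le(1+u)^{-3}$ on $[0,1/2]$, because $\varphi_0^2\ge1/2$, and because $m_0\le2(d/h)\sqrt{\tau_0}\le\delta/8$.

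### B.2 Crowded Scales

**Lemma B.1.** If (9) holds at $j$ and $b_j=0$, then it holds at $j+1$ with $A_{j+1}=A_j/\sqrt R$.

*Proof.* Put $a=\sqrt{A_j}\,\tau_j\varphi_j$. By (8), $\langle a,a\rangle\le K\delta$. Expand $(D_j+a\otimes a)^R$.

- The purely diagonal term is $D_j^R\le D_{j+1}$, by Bernoulli's inequality.
- The terms with one rank-one factor are $D_j^ka\otimes D_j^{k'}a$ with $k+k'=R-1$. By (7), their sum is at most $A_j\tau_j^2(2R^{5/4}+R)\,\varphi_{j+1}\otimes\varphi_{j+1}$.
- Every other term contains a scalar factor at most $\langle a,a\rangle$. Their sum is at most $K\delta A_j\tau_j^2\,\varphi_{j+1}\otimes\varphi_{j+1}$.

For small $\delta$ we have $2R^{5/4}+R+K\delta\le R^{3/2}$, which proves the matrix bound. Also $A_{j+1}m_{j+1}\le A_jm_j$ by (7). ∎

### B.3 Ramps

**Lemma B.2.** Suppose (9) holds at $0,\dots,j$, and put $\Delta=D_j^{2q}$. Then $W_j\le\Delta+F\otimes\varphi_j$ for a vector $F\ge0$ with
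$$F\le8qR\,\tau_j^2,\qquad\lambda^2F\le K,\qquad\langle1,F\rangle\le K\delta .$$

*Proof.* Number the sub-schedules of the ramp $t=1,\dots,N$ in time order, and let $i(t)$ be their levels. Level $j-k$ occurs $n_k=2^{k+1}q$ times. Given $X_1\ge0$, define
$$\psi_t=\langle\varphi_{i(t)},X_t\rangle,\qquad X_{t+1}=D_{i(t)}X_t+A_{i(t)}\tau_{i(t)}^2\,\psi_t\,\varphi_{i(t)} .$$
By (9), $W_jX_1\le X_{N+1}$. Unrolling the recursion gives
$$X_t\le\Big(\prod_{s<t}D_{i(s)}\Big)X_1+\Big(\max_{s<t}\psi_s\Big)F_t,\qquad F_t=\sum_{s<t}A_{i(s)}\tau_{i(s)}^2\varphi_{i(s)}\prod_{s<r<t}D_{i(r)} .$$

We bound the contribution $F_{t,i}$ of level $i=j-k$ to $F_t$ in two ways. At all times,
$$F_{t,i}\le A_i\tau_i^2\varphi_i/(1-D_i).\tag{10}$$
Once all copies of level $i-1$ have run, Bernoulli's inequality gives
$$F_{t,i}\le A_i\tau_i^2n_k(1+v)^{-3},\qquad v=n_k\tau_i\lambda/R .$$
Since $v^2(1+v)^{-3}\le\chi(v)\le\sqrt{n_kR}\,\chi(\tau_i\lambda)$, in that case
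$$\lambda^2F_{t,i}\le K2^{-k/2}A_i\,\chi(\tau_i\lambda).\tag{11}$$

Use (10), (7) and (8) for levels $i(t)$ and $i(t)+1$, and use (11) for all higher levels. Since $A_im_i\le\delta$, this gives
$$\langle\varphi_{i(t)},F_t\rangle\le K\delta\le1/2 .$$
Also $\varphi_{i(t)}\prod_{s<t}D_{i(s)}\le\varphi_j$. By induction on $t$, $\psi_t\le2\langle\varphi_j,X_1\rangle$. The matrix bound therefore holds with $F=2F_{N+1}$.

The first bound on $F$ follows from $F\le2\sum_kn_kR\,\tau_j^2R^{-2k}$. For the other two, sum (11) over the levels $i\ge1$. At level $0$, use (10), which gives $\lambda^2F_{N+1,0}\le2A_0\chi(\tau_0\lambda)$ because $\tau_0\lambda\le1$. ∎

### B.4 Uncrowded Scales

**Lemma B.3.** We have $\sigma_l\in[1,R]$. For $u\in[0,1]$, every prefix product and every suffix product of the factors $(1-\sigma_lu)^2$ is at most $1$, and the full product is at most $(1+Ru)^{-3}$.

*Proof.* The nodes lie in $[1/R,1]$, so $\sigma_l\in[1,R]$. The sequence is a palindrome, so it suffices to treat prefixes.

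Let $u\in[1/R,1]$. The Chebyshev polynomial of degree $k$ is at least $1+k^2x$ at $1+x$, for $x\ge0$. Taking $k=\sqrt R$ and $x=2/(R-1)$ shows that $\prod|1-\sigma u|\le1/2$ over a complete cycle. By Lemma 4.2, this product is at most $1$ over prefixes ending in the first half, and at most $2^{-q}R=1$ over the other prefixes. The full product of squares is at most $2^{-4q}=R^{-4}\le(1+R)^{-3}$.

Let $u\le1/R$. Then each $1-\sigma_lu$ lies in $[0,1]$. The smallest node is at most $1/R+\sin^2(\pi/(4\sqrt R))\le2/R$, so every cycle contains a step $\sigma\ge R/2$. Three cycles already give a product of squares at most $e^{-3Ru}\le(1+Ru)^{-3}$. ∎

**Lemma B.4.** If (9) holds at $0,\dots,j$ and $b_j=1$, then it holds at $j+1$ with $A_{j+1}=R$.

*Proof.* First, $Rm_{j+1}\le R^{3/2}m_j\le\delta$.

Write $\tau=\tau_j$, $u=\tau\lambda$ and $\bar F=F/\tau^2$. The schedule $S_{j+1}$ consists of $Q$ triples. In time order, the factors of the $l$th triple are bounded by
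$$\Delta+\tau^2\bar F\otimes\varphi_j,\qquad(1-\sigma_lu)^2+\tau^2\sigma_l^2\,1\otimes1,\qquad\Delta+\tau^2\varphi_j\otimes\bar F .$$
Lemma B.2 gives
$$\bar F\le8qR,\qquad(1-\sigma_lu)^2\bar F\le K,\qquad\tau^2\langle1,\bar F\rangle\le K\delta.\tag{12}$$
We expand the product of the $3Q$ factors.

*No rank-one factor.* For $u\ge1$ we have $(1+u)^{6q}\ge R^5(1+u)^5$, and hence $\Delta(1-\sigma_lu)^2\le D_{j+1}$. For $u\le1$ we use Lemma B.3. In both ranges the full diagonal product is at most $D_{j+1}$. The same two bounds show that every nonempty prefix or suffix of the $3Q$ diagonal factors has product at most $D_j\le\varphi_{j+1}$.

*One rank-one factor.* By the prefix and suffix bound, each such term is at most a multiple of $\tau^2\varphi_{j+1}\otimes\varphi_{j+1}$. The multiple is $R^2$ for a long step and $8qR$ for a ramp. The first and last ramps cost an extra factor $R^{5/4}$, by (7). The total multiple is at most
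$$QR^2+16qR\,(Q+R^{5/4}).$$

*At least two rank-one factors.* Such a term is a rank-one matrix times one scalar for each consecutive pair of chosen factors. If the pair lies within one triple, the scalar is at most $K\tau^2\langle1,\bar F\rangle\le K\delta$, by (12).

For the other pairs, consider a factor $\tau^2a\otimes b$. The vector $a$, multiplied by the later diagonal factors of its triple, is at most $K\varphi_j$. So is $b$, multiplied by the earlier ones. The diagonal of a whole triple is at most $K$. So a pair in different triples contributes at most
$$K\tau^2\langle\varphi_j,\varphi_j\rangle\le Km_j\le K\delta,$$
and the two outer vectors of the term are at most $K\varphi_j$. There are at most $2^{3Q}$ terms. For small $\delta$, their sum is at most $K\delta\,\tau^2\varphi_{j+1}\otimes\varphi_{j+1}$.

Since $\tau_{j+1}^2=R^2\tau^2$, it remains to check that
$$Q+16q(Q+R^{5/4})/R+K\delta\le R .$$
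This holds for large $R$ and small $\delta$, because $Q=2q\sqrt R$. ∎

### B.5 Proof of Theorem 4.4

*Accuracy.* Lemmas B.1 and B.4 establish (9) at $J$. Since $\tau_J\ge\kappa$, we have $D_J\le1/8$ on the spectrum. By (8), for every $X\ge0$,
$$\langle\varphi_J,S_JX\rangle\le(1/8+K\delta)\langle\varphi_J,X\rangle\le\tfrac12\langle\varphi_J,X\rangle .$$
Also $\mathbb E\mathcal L=\frac12\sum_i\lambda_iX_i$, and $\kappa^{-3}\le\lambda\varphi_J\le1$ on the spectrum, because $\tau_J/R<\kappa$. So $\lceil\log_2(\kappa^3/\epsilon)\rceil$ repetitions of $S_J$ give $\mathbb E\mathcal L(w_T)\le\epsilon\mathcal L(w_0)$.

*Length.* Both recursions satisfy $|S_{j+1}|\ge4|S_j|$, so $|W_j|\le4q|S_j|$. A level with $b_j=1$ therefore multiplies the length by at most
$$Q(1+8q)\le18q^2\sqrt R\le R^{1/2+\gamma/4}.$$
A level with $b_j=0$ multiplies it by $R$. By (7), the number of such levels is at most
$$\frac{8R^{3/2}d}{\delta h}\le\frac\gamma4\log_R\kappa,$$
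provided $K_0$ is large. Since $R^J\le R\kappa/\tau_0=O_\gamma(\kappa\log^2\kappa)$,
$$|S_J|=O_\gamma\big(\kappa^{1/2+\gamma/2}\log^2\kappa\big).$$
Multiplying by $h=O_\gamma(d)$ and by the number of repetitions gives $T=O_\gamma(d\kappa^{1/2+\gamma}\log(1/\epsilon))$.

*The list.* Only the bits $b_j$ depend on the instance. Take all bit strings with at most $\frac\gamma4\log_R\kappa$ zeros. Each obeys the length bound, and their number is at most $2^J\le R^{\gamma J/4}=O_\gamma(\kappa^\gamma)$. ∎
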